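\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\title{A change of variables for proving identifiability\\ of low-rank similarity matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank models of similarity are often judged by how well they predict withheld entries. Mahner et al.\ showed that these entries can be redundant: under a rank condition on the Jacobian of the observations, every unobserved entry of a generic matrix $S=WW^\top$ is locally an analytic function of the observed ones. Existing proofs of this theorem and its relatives work with manifolds and their tangent spaces. Here we prove the full theorem from one matrix cancellation, the chain rule, and the inverse function theorem on a vector space. The proof computes no kernel or tangent space and never considers rotations of the factor. Local uniqueness and analytic dependence follow from a single formula, and a short additional argument identifies the exceptional set exactly.
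\end{abstract}

\section{Introduction}

A basic question about a partially observed similarity matrix is whether the measured entries already determine the others. The answer matters for cross-validation, where a withheld entry is meant to supply new information. \citet{Mahner2026} studied this question for matrices $S=WW^\top$ with $W\in\R^{n\times r}$. Their main theorem on the subject, \emph{Identifiability of $S$} (their Appendix~C.3), covers arbitrary observation patterns. If the Jacobian of the observed entries has rank $nr-\binom r2$ at one factor, then near almost every factor the missing entries are analytic functions of the observed ones.

Earlier work has reached conclusions of this kind by two routes. The first follows the rigidity theorem of \citet{Asimow1978} and works with factors. One shows that the factors fitting the data form a manifold, that the rotations of $W$ form another, and that the two agree locally because their dimensions match. \citet{Singer2010} introduced the rank test for Gram matrices, and this route is taken by \citet{Stark2012} and by \citet{Mahner2026}. The second route works with the set of low-rank matrices itself. For rectangular matrices, \citet{Kiraly2015} apply the constant rank theorem on the determinantal variety, and \citet{Shapiro2019} derive local uniqueness from a condition on the tangent space of the fixed-rank manifold.

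Both routes require geometric preparation, and the first leaves analytic dependence to a further argument. Here we avoid both steps. The matrix $WW^\top$ is a rational function of its first $r$ columns, which have $nr-\binom r2$ entries up to symmetry. This is the number that appears in the rank hypothesis. The chain rule therefore forces the map from these columns to a suitable subset of the observations to be locally invertible, and inverting it proves the theorem.

The ingredients are classical. The rational function is the Nystr\"om formula \citep{Williams2001}, whose rectangular version was used for cross-validation by \citet{Owen2009}. It also underlies the usual Schur-complement coordinates on matrices of fixed rank \citep[Chapter~8]{Lee2003}. \citet{Mahner2026} apply it when $r$ whole columns are observed, but not in their proof for arbitrary patterns. Removing the rotations before differentiating is also the idea behind pinning in rigidity theory \citep[see][]{Gortler2025}. Our contribution is the short deduction, in which the $r$ columns serve as variables whether or not they are observed.

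\section{Results}

Let $r\ge1$, and let $\Omega$ be a set of observed pairs $(i,j)$ with $1\le i\le j\le n$. Diagonal pairs are allowed but not required. For a symmetric matrix $S$, write $S_\Omega=(S_{ij})_{(i,j)\in\Omega}$. Let $J_\Omega(X)$ be the Jacobian of $X\mapsto(XX^\top)_\Omega$ at $X\in\R^{n\times r}$, and put
\[
d:=nr-\binom r2 .
\]

\subsection{Recovering unobserved entries by a change of variables}

\begin{theorem}[Identifiability of $S$; \citealp{Mahner2026}]\label{thm:main}
Assume
\begin{enumerate}
\item[(H1)] $r<n$;
\item[(H2)] $|\Omega|\ge d$;
\item[(H3)] $\rank J_\Omega(W_0)=d$ for some $W_0\in\R^{n\times r}$.
\end{enumerate}
Then every $W$ outside a Lebesgue-null set $\mathcal N\subseteq\R^{n\times r}$ admits an open neighborhood $U$ and a real-analytic matrix-valued map $F$, defined on an open subset of $\R^\Omega$, such that
\begin{equation}\label{eq:goal}
XX^\top=F\bigl((XX^\top)_\Omega\bigr)\qquad\text{for all }X\in U.
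\end{equation}
In particular, near $W$ each unobserved entry is determined by the observed entries and depends analytically on them.
\end{theorem}

We first state the two textbook facts that the proof uses.

\paragraph{Zeros of polynomials.}
A nonzero real polynomial vanishes only on a null set. To see this, expand it in the last variable. By induction, the leading coefficient is nonzero for almost every value of the other variables. Each such value leaves finitely many roots, and Fubini's theorem applies.

\paragraph{The inverse function theorem.}
Let $G$ be a real-analytic map from an open subset of a $d$-dimensional real vector space to $\R^d$. If $DG(Y)$ is invertible, then $G$ maps some open neighborhood of $Y$ bijectively onto an open set, and its inverse there is real-analytic \citep[Chapter~2]{Krantz2002}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\bar X$ for the top $r\times r$ block of an $n\times r$ matrix $X$. Symmetry of this block imposes $\binom r2$ independent linear conditions, so the vector space $E:=\{Y\in\R^{n\times r}:\bar Y=\bar Y^\top\}$ has dimension $d$. Define
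\[
C(X):=X\bar X^\top,\qquad\qquad R(Y):=Y\bar Y^{-1}Y^\top\quad(Y\in E,\ \det\bar Y\ne0).
\]
The top block of $C(X)$ is $\bar X\bar X^\top$. Hence $C(X)\in E$, and $R(C(X))$ is defined exactly when $\det\bar X\neq0$, in which case
\begin{equation}\label{eq:cancel}
R(C(X))=X\bar X^\top(\bar X\bar X^\top)^{-1}\bar XX^\top=XX^\top .
\end{equation}

By (H3), some $d\times d$ minor $m(X)$ of $J_\Omega(X)$ is a nonzero polynomial. Let $\Gamma\subseteq\Omega$ index its rows. The set $\mathcal N:=\{X:m(X)\det\bar X=0\}$ is null. Fix $W\notin\mathcal N$, and consider the rational map $G(Y):=R(Y)_\Gamma\in\R^d$. By \eqref{eq:cancel} we have $G(C(X))=(XX^\top)_\Gamma$, so the chain rule gives
\[
DG(C(W))\;DC(W)=J_\Gamma(W).
\]
The right side is surjective because $m(W)\ne0$. Thus $DG(C(W))\colon E\to\R^d$ is surjective, and it is invertible because $\dim E=d$. The restriction of $G$ to some open neighborhood $\mathcal V\subseteq E$ of $C(W)$ therefore has an analytic inverse $g$. For $X\in U:=C^{-1}(\mathcal V)$,
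\[
XX^\top=R(C(X))=R\bigl(g\bigl((XX^\top)_\Gamma\bigr)\bigr).
\]
This is \eqref{eq:goal} with $F(y):=R(g(y_\Gamma))$.
\end{proof}

\paragraph{Remark.}
Hypothesis (H2) follows from (H3) and was not used separately. The proof of the theorem is now complete, and it does not depend on anything below.

\subsection{The Jacobian identifies the exceptional set exactly}

The minor and the $r$ rows used above can be chosen to suit a given factor. This leads to a pointwise criterion (see Methods for the proof).

\begin{proposition}[Exceptional set]\label{prop:exact}
Let $r<n$, and suppose that at least one pair $(p,q)$ with $p\le q$ is unobserved. A neighborhood $U$ of $W$ and an analytic map $F$ satisfying \eqref{eq:goal} exist if and only if $\rank J_\Omega(W)=d$.
\end{proposition}

Thus (H3) is necessary, and the smallest possible exceptional set is $\{W:\rank J_\Omega(W)<d\}$. It is contained in the null set constructed by \citet{Mahner2026}, so every factor covered by their proof is covered here.

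\section{Discussion}

The proof of \citet{Mahner2026} computes the rank of the differential of $W\mapsto WW^\top$ and identifies its kernel with the tangent space of the orthogonal orbit. It then shows that the orbit and the level set of the observations are manifolds, proves that they coincide locally, and finally turns to analyticity. The proof above uses the same two general tools, namely null zero sets and local inversion. Everything else is replaced by the cancellation \eqref{eq:cancel} and the fact that a surjective linear map between spaces of equal dimension is invertible.

The argument also needs less than the other approaches known to us. It is closest to the fixed-rank route, since $R$ is the standard parametrization of the symmetric matrices of rank $r$. However, we never need to know that these matrices form a manifold, that $R$ is an immersion, or that $C$ is a submersion. The one-sided identity \eqref{eq:cancel} is enough, because the hypothesis supplies the only rank statement used. Rigidity theory also has a short averaging argument for local uniqueness, usually credited to Whiteley \citep[see][]{Connelly2022}. It would still require the rank or kernel of the full differential, and a separate step for analyticity.

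The conclusion is necessarily local. For $n=3$ and $r=2$, suppose that only $S_{13}$ is missing, that the diagonal entries are $1$, and that $S_{12}=a$ and $S_{23}=b$ lie in $(-1,1)$. Solving $\det S=0$ gives two completions,
\[
S_{13}=ab\pm\sqrt{(1-a^2)(1-b^2)}
\]
\citep[compare][Section~3]{Singer2010}. This also shows that $F$ need not be rational, so a rational identity alone could not replace the inversion step.

\section{Methods}

We prove Proposition~\ref{prop:exact} by treating factors of full and deficient rank separately.

\subsection{Factors of full rank}

Let $\rank W=r$. After relabeling the items in both $W$ and $\Omega$, we may assume $\det\bar W\ne0$. If $\rank J_\Omega(W)=d$, choose the minor $m$ with $m(W)\ne0$. The proof of Theorem~\ref{thm:main} then applies at $W$.

Conversely, assume \eqref{eq:goal}. Since $C(X)$ consists of the first $r$ columns of $XX^\top$, it is an analytic function of $(XX^\top)_\Omega$ near $W$. The chain rule gives $\rank J_\Omega(W)\ge\rank DC(W)$. For $H\in E$, set
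\[
V:=\bigl(H-\tfrac12W\bar W^{-1}\bar H\bigr)\bar W^{-\top}.
\]
Then $\bar V^\top=\tfrac12\bar W^{-1}\bar H$, so $DC(W)[V]=V\bar W^\top+W\bar V^\top=H$. Hence $\rank DC(W)=d$ and $\rank J_\Omega(W)\ge d$. The reverse inequality holds because, by \eqref{eq:cancel}, the observation map factors through $E$ near $W$.

\subsection{Factors of deficient rank}

Let $\rank W<r$. We show that both conditions fail. The space $\ker W^\top$ has dimension $k>n-r$. Every directional derivative $VW^\top+WV^\top$ of $X\mapsto XX^\top$ at $W$ restricts to the zero bilinear form on this space. Counting the symmetric matrices with this property gives
\[
\rank J_\Omega(W)\le\binom{n+1}2-\binom{k+1}2<\binom{n+1}2-\binom{n-r+1}2=d .
\]

Now suppose that \eqref{eq:goal} holds, and put $S=WW^\top$. Choose a unit vector $u$ with $Wu=0$. For $v\in\R^n$ and $t\ge0$, the factor $X_t=W+\sqrt t\,vu^\top$ satisfies $X_tX_t^\top=S+tvv^\top$. Substituting this in \eqref{eq:goal} and taking the right derivative at $t=0$ yields $DF(S_\Omega)[(vv^\top)_\Omega]=vv^\top$. The matrices $vv^\top$ span the symmetric matrices, so $DF(S_\Omega)[H_\Omega]=H$ for every symmetric $H$. For an unobserved pair $(p,q)$, the nonzero matrix $H=e_pe_q^\top+e_qe_p^\top$ has $H_\Omega=0$, a contradiction. \qed

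\begin{thebibliography}{99}

\bibitem[Asimow and Roth(1978)]{Asimow1978}
L.~Asimow and B.~Roth.
The rigidity of graphs.
\emph{Trans. Amer. Math. Soc.}, 245:279--289, 1978.

\bibitem[Connelly and Guest(2022)]{Connelly2022}
R.~Connelly and S.~D. Guest.
\emph{Frameworks, Tensegrities, and Symmetry}.
Cambridge University Press, 2022.

\bibitem[Gortler et~al.(2025)]{Gortler2025}
S.~J. Gortler, M.~Holmes-Cerfon, and L.~Theran.
Higher order rigidity and energy.
\emph{Preprint at arXiv}, 2506.03108, 2025.

\bibitem[Kir\'aly et~al.(2015)]{Kiraly2015}
F.~J. Kir\'aly, L.~Theran, and R.~Tomioka.
The algebraic combinatorial approach for low-rank matrix completion.
\emph{J. Mach. Learn. Res.}, 16:1391--1436, 2015.

\bibitem[Krantz and Parks(2002)]{Krantz2002}
S.~G. Krantz and H.~R. Parks.
\emph{A Primer of Real Analytic Functions}.
Birkh\"auser, second edition, 2002.

\bibitem[Lee(2003)]{Lee2003}
J.~M. Lee.
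\emph{Introduction to Smooth Manifolds}.
Springer, 2003.

\bibitem[Mahner et~al.(2026)]{Mahner2026}
F.~P. Mahner, K.~C. Lam, F.~Pereira, and M.~N. Hebart.
Similarity-based representation factorization for revealing interpretable dimensions in representational data.
\emph{Preprint at arXiv}, 2605.26921, 2026.

\bibitem[Owen and Perry(2009)]{Owen2009}
A.~B. Owen and P.~O. Perry.
Bi-cross-validation of the SVD and the nonnegative matrix factorization.
\emph{Ann. Appl. Stat.}, 3:564--594, 2009.

\bibitem[Shapiro et~al.(2019)]{Shapiro2019}
A.~Shapiro, Y.~Xie, and R.~Zhang.
Matrix completion with deterministic pattern: a geometric perspective.
\emph{IEEE Trans. Signal Process.}, 67:1088--1103, 2019.

\bibitem[Singer and Cucuringu(2010)]{Singer2010}
A.~Singer and M.~Cucuringu.
Uniqueness of low-rank matrix completion by rigidity theory.
\emph{SIAM J. Matrix Anal. Appl.}, 31:1621--1641, 2010.

\bibitem[Stark(2012)]{Stark2012}
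C.~Stark.
Global completability with applications to self-consistent quantum tomography.
\emph{Preprint at arXiv}, 1209.6499, 2012.

\bibitem[Themelis and Patrinos(2020)]{Themelis2020}
A.~Themelis and P.~Patrinos.
Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results.
\emph{SIAM J. Optim.}, 30:149--181, 2020.

\bibitem[Williams and Seeger(2001)]{Williams2001}
C.~K.~I. Williams and M.~Seeger.
Using the Nystr\"om method to speed up kernel machines.
\emph{Adv. Neural Inf. Process. Syst.}, 13:682--688, 2001.

\end{thebibliography}

\appendix

\section{Descent of the augmented Lagrangian}

\citet{Mahner2026} state two other theorems. One is the Nystr\"om formula, which is \eqref{eq:cancel} after relabeling the items. The other, in their Appendix~B.1, is independent of identifiability. It says that their fitting algorithm does not increase its augmented Lagrangian when the penalty satisfies $\rho\ge\sqrt2$. Completing a square gives a short proof for all $\rho\ge1$, with a necessary proviso about the first iteration. The idea of eliminating the multiplier comes from the Douglas--Rachford envelope \citep[see][]{Themelis2020}.

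For a data matrix $S$ and a binary mask $M$, the Lagrangian at feasible points is
\[
\mathcal L(W,Z,\alpha)=\tfrac12\|M\odot(S-Z)\|_F^2+\langle\alpha,Z-WW^\top\rangle+\tfrac\rho2\|Z-WW^\top\|_F^2 ,
\]
where $\odot$ is the entrywise product. Their hypotheses are that the inner solver descends and that the projection of $Z$ is inactive. An iteration then chooses $W_+$ with $\mathcal L(W_+,Z,\alpha)\le\mathcal L(W,Z,\alpha)$, takes the unconstrained minimizer $Z_+$ of $\mathcal L(W_+,\cdot,\alpha)$, and sets $\alpha_+=\alpha+\rho(Z_+-P)$, where $P=W_+W_+^\top$.

\begin{proposition}[Descent]
Let $\rho\ge1$. Every iteration ends with $\alpha_+=M\odot(S-Z_+)$. If it starts with $\alpha=M\odot(S-Z)$, as every iteration after the first does, then $\mathcal L(W_+,Z_+,\alpha_+)\le\mathcal L(W,Z,\alpha)$.
\end{proposition}

\begin{proof}
Stationarity of $Z_+$ reads $M\odot(Z_+-S)+\alpha+\rho(Z_+-P)=0$, which is the first claim. Substituting $\alpha=M\odot(S-Z)$ gives $(\rho+M_{ab})(Z_+-P)_{ab}=M_{ab}(Z-P)_{ab}$, so $|(Z_+-P)_{ab}|\le|(Z-P)_{ab}|$. For any $Z'$,
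\[
\mathcal L\bigl(W_+,Z',M\odot(S-Z')\bigr)=\tfrac12\|M\odot(S-P)\|_F^2+\tfrac12\sum_{a,b}(\rho-M_{ab})(Z'-P)_{ab}^2 .
\]
The weights $\rho-M_{ab}$ are non-negative, so $\mathcal L(W_+,Z_+,\alpha_+)\le\mathcal L(W_+,Z,\alpha)\le\mathcal L(W,Z,\alpha)$.
\end{proof}

\paragraph{Remark on the first iteration.}
The original proof also uses $\alpha=M\odot(S-Z)$ at the start of the step, and descent can fail under the initialization $Z=WW^\top$, $\alpha=0$. Take $S=I_2$ fully observed, $\rho=3$, $W=(\tfrac12,\tfrac12)^\top$, and an inner solver that leaves $W$ unchanged. After $i\ge1$ iterations, $Z=P+4^{-i}(S-P)$. Its entries lie in $(0,1)$, so the projection onto the data range $[0,1]$ is never active. The first iteration nevertheless raises $\mathcal L$ from $\tfrac12\|S-P\|_F^2$ to $\tfrac9{16}\|S-P\|_F^2$.

\end{document}
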